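# MAX k-DICUT WITH GIVEN SIZES OF PARTS: A 0.39-APPROXIMATION FOR FIXED k AND A CONDITIONAL BARRIER AT √2 − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MAX $k$-DICUT WITH GSP, the vertices of an arc-weighted digraph are to be split into $k$ ordered parts of given sizes so that the arcs going from earlier to later parts have maximum weight. A ratio of $0.5$ is known when $k=2$, when the sizes are free, and for the undirected version. We ask whether it is attainable for the problem itself. Assuming the Small-Set Expansion Hypothesis, it is not: for every $\varepsilon>0$ and every sufficiently large fixed $k$, approximation within $\sqrt2-1+\varepsilon\approx0.414+\varepsilon$ is NP-hard. Unconditionally, the natural linear relaxation has integrality gap below $0.5$ for every $k\ge3$. On the other hand, we give a deterministic $0.39$-approximation algorithm that runs in polynomial time for every fixed $k$. The algorithm moves some of the fractional mass of each vertex to a random pivot part, whose distribution is chosen to preserve all the sizes.

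**Key words.** approximation algorithm, directed cut, ordered partition, linear relaxation, small-set expansion

**AMS subject classifications.** 68W25, 68Q17, 05C85, 90C27

## 1. Introduction.

Let $G=(V,A)$ be a digraph on $n$ vertices with nonnegative arc weights $w_{ij}$. A labeling $\ell:V\to[k]=\{1,\dots,k\}$ splits $V$ into $k$ ordered parts. An arc $ij$ is *forward* if $\ell(i)<\ell(j)$, and the forward arcs form a *$k$-dicut*. In MAX $k$-DICUT with given sizes of parts (MAX $k$-DICUT WITH GSP) we are also given positive integers $p_1,\dots,p_k$ with sum $n$. We seek a heaviest $k$-dicut among the *feasible* labelings, those that use each label $t$ exactly $p_t$ times. For instance, the vertices may be unit jobs with soft precedence constraints, of which $p_t$ are to run in period $t$.

The neighbors of this problem all admit the ratio $0.5$. Ageev, Hassin, and Sviridenko [AHS01] obtained it for $k=2$, using pipage rounding and the structure of basic solutions to a linear relaxation. Kenkre, Pandit, Purohit, and Saket [KPPS15] obtained it for every $k$ when the sizes are free. Ageev and Sviridenko [AS00] obtained it for undirected $k$-cuts with given sizes. When all sizes equal one we have the maximum acyclic subgraph problem, where $0.5$ is trivial and, under the Unique Games Conjecture, optimal [GMR08]. The published hardness bounds that we know for two parts lie well above $0.5$: about $0.858$ for given sizes [AuS19] and about $0.829$ for an upper bound on the size [Du26], both under the same conjecture.

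It is therefore natural to ask whether $0.5$ survives when directions, given sizes, and more than two parts are present together. We have found neither this question nor an approximation algorithm for this problem in the literature.

Under the Small-Set Expansion Hypothesis (SSEH) the answer is negative. For every $\varepsilon>0$ and all large fixed $k$, the ratio $\sqrt2-1+\varepsilon$ is NP-hard to achieve (Theorem 6.3). The reason is a conflict between two kinds of arcs. Suppose that a set $B$ receives arcs from many candidates for the next-to-last part, and that we cannot recognize the good candidates. Placing a fraction $\beta$ of $B$ in the last part then secures only a fraction $\beta$ of the attainable weight of these arcs. Suppose also that we cannot order $B$ better than at random. Then we secure only a fraction $(1-\beta^2)/2$ of the weight inside $B$. The two fractions meet at $\beta=\sqrt2-1$.

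Our main algorithmic result comes close to this barrier. Algorithm KDICUT has ratio $0.39$ for every choice of sizes and runs in polynomial time for every fixed $k$ (Theorem 5.1). It is also polynomial for unbounded $k$, provided that only boundedly many parts are smaller than a certain absolute constant.

The roundings in [Tr98, KPPS15] mix the fractional solution with the uniform distribution, which destroys the sizes. Decreasing all coordinates by a common map, as in [Du26], is suited to upper bounds rather than equations. We instead let each vertex move mass from both directions to a random *pivot* label. A suitable distribution of pivots preserves all the sizes (section 2), and the value is good for *every* distribution of pivots (Theorem 4.1).

In the final section we show that for fixed $k$ the same method has ratio $0.5-\varepsilon$ if an arc is counted once for each boundary between parts that it crosses forward.

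## 2. Pivot rounding: A general scheme.

Suppose that an ordered pair $i\ne j$ earns $c_{ij}(s,t)\ge0$ when $\ell(i)=s$ and $\ell(j)=t$. For nonnegative numbers $\nu_i(t)$ put
$$F(\nu)=\sum_{i\ne j}\ \sum_{s,t}c_{ij}(s,t)\,\nu_i(s)\nu_j(t).$$
If each $\nu_i$ is a distribution, this is the expected gain of labeling the vertices independently.

A *fractional labeling* is an array $x$ satisfying
$$0=x_i(0)\le x_i(1)\le\dots\le x_i(k)=1\quad\text{for all } i\in V,\tag{2.1}$$
$$\sum_i x_i(t)=p_1+\dots+p_t\quad\text{for all } t\in[k].\tag{2.2}$$
A feasible labeling corresponds to the array in which $x_i(t)=1$ if $\ell(i)\le t$ and $x_i(t)=0$ otherwise.

Let $\varphi$ be a function on $[0,1]$, and set
$$\psi(u)=1-\varphi(1-u),\qquad g=\psi-\varphi .$$
We call $\varphi$ a *profile* if $\varphi(0)=0$, both $\varphi(u)$ and $u-\varphi(u)$ are nondecreasing, and $g\ge\gamma$ for some constant $\gamma>0$. Then $\varphi(u)\le u\le\psi(u)$, the function $\psi$ is nondecreasing, and $\psi(u)-u$ is nonincreasing.

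For a *pivot* $\tau\in[k]$ define
$$y_i^\tau(t)=\begin{cases}\varphi(x_i(t))&\text{if }t<\tau,\\ \psi(x_i(t))&\text{if }t\ge\tau,\end{cases}\qquad\quad \nu_i^\tau(t)=y_i^\tau(t)-y_i^\tau(t-1).$$
Each $\nu_i^\tau$ is a probability distribution on $[k]$, and
$$\nu_i^\tau(t)\le x_i(t)-x_i(t-1)\quad\text{for }t\ne\tau,\qquad\quad \nu_i^\tau(\tau)\ge\gamma.\tag{2.3}$$

**LEMMA 2.1.** *Let $x$ be a fractional labeling. Put*
$$\alpha_t=\frac{\sum_i\big(x_i(t)-\varphi(x_i(t))\big)}{\sum_i g(x_i(t))},\qquad \pi_\tau=\alpha_\tau-\alpha_{\tau-1}.\tag{2.4}$$
*Then $\pi$ is a probability distribution on $[k]$, and for every $t\in[k]$,*
$$\sum_i\sum_\tau\pi_\tau\nu_i^\tau(t)=p_t,\qquad \pi_t\le\frac{p_t}{\gamma n}.$$

*Proof.* Let $D_t$ be the numerator in (2.4), and let $E_t=\sum_i(\psi(x_i(t))-x_i(t))$. Then $\alpha_t=D_t/(D_t+E_t)$. Here $D_t$ is nondecreasing with $D_0=0$, and $E_t$ is nonincreasing with $E_k=0$. Hence $\alpha_t$ is nondecreasing from $0$ to $1$. Next,
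$$\sum_\tau\pi_\tau y_i^\tau(t)=(1-\alpha_t)\varphi(x_i(t))+\alpha_t\psi(x_i(t)).$$
Summing over $i$ gives $\sum_i x_i(t)-(1-\alpha_t)D_t+\alpha_tE_t=\sum_i x_i(t)$. Taking differences in $t$ proves the equation. Keeping only its terms with $\tau=t$ and using (2.3) proves the inequality. □

It remains to turn expected sizes into exact ones. Fix a rational $\eta\in(0,1/6)$. Call a label $t$ *small* if $p_t<2\eta^{-3}$ and *large* otherwise.

**LEMMA 2.2.** *Let $\nu\ge0$ satisfy $\sum_t\nu_i(t)\le1$ for all $i$ and $\sum_i\nu_i(t)\le p_t$ for all $t$. Suppose that for every small $t$ at most $p_t$ vertices have $\nu_i(t)>0$. Then a feasible labeling of gain at least $(1-4\eta)F(\nu)$ can be found in deterministic polynomial time.*

*Proof.* Independently, let each vertex $i$ draw label $t$ with probability $(1-\eta)\nu_i(t)$, and no label with the remaining probability. Let $\xi_{it}$ be the indicator of this draw, and let $N_t=\sum_i\xi_{it}$. Put $Z_t=(N_t-\mathbb EN_t)^2/(\eta p_t)^2$ for large $t$ and $Z_t=0$ for small $t$. If $N_t>p_t$, then $t$ is large and $Z_t\ge1$.

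Cancel all draws of overfull labels and complete the labeling to a feasible one arbitrarily. Its gain is at least
$$\Phi=\sum_{i\ne j}\sum_{s,t}c_{ij}(s,t)\,\xi_{is}\xi_{jt}\,(1-Z_s-Z_t).$$
Conditioned on the draws of any two vertices, the expectation of $Z_t$ for large $t$ is at most $(p_t+4)/(\eta p_t)^2\le\eta$. Thus
$$\mathbb E\Phi\ge(1-\eta)^2(1-2\eta)F(\nu)\ge(1-4\eta)F(\nu).$$
Since $\Phi$ is a polynomial of degree four in the $\xi_{it}$, the method of conditional expectations finds draws with $\Phi\ge\mathbb E\Phi$ in polynomial time. □

## 3. Application: MAX k-DICUT WITH GSP.

In our problem $c_{ij}(s,t)=w_{ij}$ if $ij\in A$ and $s<t$, and all other gains are zero. For a fractional labeling $x$ define
$$z_{ij}=\min_{t\in[k]}\{x_i(t-1)+1-x_j(t)\},\qquad L(x)=\sum_{ij\in A}w_{ij}z_{ij}.\tag{3.1}$$
Clearly $0\le z_{ij}\le1$. Suppose that $x$ comes from a labeling. If $ij$ is forward, every term of the minimum is at least one. Otherwise the term with $t=\ell(j)$ is zero. So maximizing $L$ subject to (2.1)–(2.2) is a relaxation of the problem, and it can be written as a linear program. For $k=2$ it is the relaxation of [AHS01].

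For $k\ge3$, no rounding can recover half of its value.

*Example 1.* Let $k\ge3$ and $\lambda>0$. Take disjoint vertex sets $B$ and $C$ whose sizes $N$ and $M$ are divisible by $k$. Every ordered pair of distinct vertices of $B$ is an arc of weight $1/N^2$. Every pair in $C\times B$ is an arc of weight $\lambda k/(MN)$. Let $p_t=N/k$ for $t\le k-2$, let $p_{k-1}=(N+M)/k$, and let $p_k$ be the remainder.

Spread each vertex of $B$ uniformly over all labels. Give each vertex of $C$ mass $1/k$ on label $k-1$ and the rest on label $k$. This fractional labeling has $z_{ij}=1-1/k$ inside $B$ and $z_{ij}=1/k$ from $C$ to $B$. Hence
$$L(x)=(1-1/k)(1-1/N)+\lambda.$$

Now take a feasible labeling in which a fraction $\beta$ of $B$ has label $k$. The forward weight inside $B$ is at most
$$\frac12\Big(1-\beta^2-\frac{(1-\beta)^2}{k-1}\Big)=\frac{k-1}{2k}-\frac{k}{2(k-1)}\Big(\beta-\frac1k\Big)^2 .$$
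At most $N$ vertices of $C$ have labels below $k-1$, and at most $(N+M)/k$ have label $k-1$. So the forward weight leaving $C$ is at most $\lambda\beta+\lambda(k+1)N/M$. Maximize the total over $\beta$, and let $N$ and $M/N$ tend to infinity. The integrality gap is then seen to be at most
$$\frac{k-1+2\lambda+(k-1)\lambda^2}{2(k-1+k\lambda)} .$$
This is below $1/2$ whenever $\lambda<(k-2)/(k-1)$. For $k=3$ and $\lambda=1/5$ it is below $0.477$. For $\lambda=\sqrt2-1$ it tends to $\sqrt2-1$ as $k\to\infty$.

## 4. An inequality for two pivots.

In this section and the next we use $f=9/20$ and the profile
$$\varphi(u)=u-fu^2,\qquad\psi(u)=u+f(1-u)^2,\qquad g(u)=f\big(u^2+(1-u)^2\big).\tag{4.1}$$
Note that $f/2\le g\le f$, so we may take $\gamma=f/2$.

Fix a fractional labeling $x$ and an arc $ij$. Let
$$Q(\sigma,\tau)=\sum_{t=1}^k y_i^\sigma(t-1)\,\nu_j^\tau(t)$$
be the probability that $ij$ is forward when $i$ uses pivot $\sigma$ and $j$ uses pivot $\tau$. A single value $Q(\sigma,\tau)$ can be small. However, the two ends of the arc will draw their pivots from the same distribution, so only the symmetric part of $Q$ matters.

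**THEOREM 4.1.** *For all $\sigma,\tau\in[k]$,*
$$\tfrac12\big(Q(\sigma,\tau)+Q(\tau,\sigma)\big)\ge0.392\,z_{ij}.$$

*Proof.* Write $z=z_{ij}$, $d=1-z$, and $u_t=x_j(t)$. We may assume $z>0$. For $h\in\{\varphi,\psi,g\}$ put $\bar h(u)=h(\max\{u-d,0\})$.

By (3.1), $x_i(t-1)\ge u_t-d$. Therefore, for all $u\in[u_{t-1},u_t]$,
$$y_i^\sigma(t-1)\ge\bar\varphi(u)\quad\text{if }t\le\sigma,\qquad\quad y_i^\sigma(t-1)\ge\bar\psi(u)\quad\text{if }t>\sigma.\tag{4.2}$$
The number $\nu_j^\tau(t)$ is the increment of $\varphi$ over $[u_{t-1},u_t]$ if $t<\tau$. It is that increment plus $g(u_\tau)$ if $t=\tau$, and it is the increment of $\psi$ if $t>\tau$. Define
$$W(v)=\int_0^v\bar\varphi\,d\varphi+\bar\varphi(v)g(v)+\int_v^1\bar\psi\,d\psi .$$
Then (4.2) gives $Q(\tau,\tau)\ge W(u_\tau)$.

Next let $\sigma<\tau$, and put $u=u_\sigma$ and $v=u_\tau$. Split the sums defining $Q$ into the ranges $t\le\sigma$, $\sigma<t\le\tau$, and $t>\tau$. By (4.2),
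$$Q(\sigma,\tau)\ge\int_0^u\bar\varphi\,d\varphi+\int_u^v\bar\psi\,d\varphi+\bar\psi(v)g(v)+\int_v^1\bar\psi\,d\psi
=W(v)+\int_u^v\bar g\,d\varphi+\bar g(v)g(v),$$
$$Q(\tau,\sigma)\ge\int_0^u\bar\varphi\,d\varphi+\bar\varphi(u)g(u)+\int_u^v\bar\varphi\,d\psi+\int_v^1\bar\psi\,d\psi
=W(u)-\int_u^v\bar g\,d\psi .$$
Adding these,
$$Q(\sigma,\tau)+Q(\tau,\sigma)\ge W(u)+W(v)+\bar g(v)g(v)-\int_u^v\bar g\,dg .$$
The function $g$ decreases to $f/2$ on $[0,1/2]$ and increases afterwards. Its total increase on $[u,v]$ is thus at most $g(v)-f/2$. Since $g$ and $\bar g$ take values in $[f/2,f]$,
$$\int_u^v\bar g\,dg\le f\Big(g(v)-\frac f2\Big)\le\frac f2\,g(v)\le\bar g(v)g(v).$$
Hence $Q(\sigma,\tau)+Q(\tau,\sigma)\ge W(u)+W(v)$. It now suffices to prove that $W(v)\ge0.392z$ for all $v\in[0,1]$.

On $[0,d]$ we have $\bar\varphi=0$, and so $W(v)\ge W(d)$. Assume then that $v\ge d$. Put $a=v-d$ and $b=1-v$, so that $a+b=z$. Differentiation gives
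$$W'(v)=\bar\varphi'(v)g(v)-\bar g(v)\psi'(v)=(1-2fa)g(b)-(1-2fb)g(a)=2f(a-b)(1-f-z+2fab).$$
The derivative of $ab$ with respect to $v$ is $b-a$, and $ab=0$ at $v=1$. Therefore
$$W(v)=W(1)-2f(1-f-z)\,ab-2f^2(ab)^2.\tag{4.3}$$
Moreover,
$$W(1)=f\varphi(z)+\int_0^z(u-fu^2)\big(1-2f+2f(z-u)\big)\,du
=fz+\Big(\frac12-f-f^2\Big)z^2+\frac{2f^2}{3}z^3-\frac{f^2}{6}z^4 .$$

The right-hand side of (4.3) is concave in $ab\in[0,z^2/4]$. Evaluating it at the two endpoints with $f=9/20$, we obtain $W(v)\ge z\min\{q_1(z),q_2(z)\}$, where
$$q_1(z)=0.45-0.1525z+0.135z^2-0.03375z^3,$$
$$q_2(z)=0.45-0.27625z+0.36z^2-0.0590625z^3 .$$
Since $z^3\le z^2$,
$$q_1(z)\ge0.45-0.1525z+0.10125z^2\ge0.45-\frac{0.1525^2}{0.405}>0.392 .$$
From $(z-0.4)^2(1-z)\ge0$ we get $z^3\le1.8z^2-0.96z+0.16$. Replacing $0.0590625$ by $0.06$ and substituting this bound,
$$q_2(z)\ge0.4404-0.21865z+0.252z^2\ge0.4404-\frac{0.21865^2}{1.008}>0.392 .\qquad\square$$

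Multiply the inequality of the theorem by $w_{ij}\pi'_\sigma\pi'_\tau$ and sum over arcs and pivots. This shows that, with $C=0.392$,
$$F\Big(\sum_\tau\pi'_\tau\nu^\tau\Big)\ge C\,L(x)\quad\text{for every distribution }\pi'\text{ on }[k].\tag{4.4}$$

## 5. Algorithm KDICUT.

Take $\eta=1/1200$. Let $r$ be the number of small labels and $m$ the sum of their sizes.

**ALGORITHM KDICUT.** If $n<m/(\gamma\eta)$, examine all labelings. Otherwise, for every way of choosing the parts with small labels, perform the following steps, and return the best labeling found.

1. Maximize $L(x)$ subject to (2.1)–(2.2), with the chosen vertices fixed to their labels.
2. Compute $\pi$ by (2.4), and put $\nu=\sum_{\tau\text{ large}}\pi_\tau\nu^\tau$.
3. Apply Lemma 2.2 to $\nu$.

*Analysis.* We first check the hypotheses of Lemma 2.2. The two bounds on sums follow from Lemma 2.1, since we have only omitted nonnegative terms. Let $t$ be small. It is not used as a pivot, so (2.3) shows that $\nu_i(t)>0$ only if $x_i(t)>x_i(t-1)$. By (2.2), this holds only for the $p_t$ vertices chosen for label $t$.

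Consider the iteration whose choice agrees with an optimal labeling. There $L(x)\ge\mathrm{OPT}$. By Lemma 2.1, the total probability $\theta$ of the large pivots satisfies
$$\theta\ge1-\frac m{\gamma n}\ge1-\eta .$$
Apply (4.4) to $\pi$ conditioned on the large labels. As $F$ is homogeneous of degree two, $F(\nu)\ge\theta^2C\,L(x)$. The output therefore has weight at least
$$(1-4\eta)(1-\eta)^2\,C\cdot\mathrm{OPT}\ge(1-6\eta)\,C\cdot\mathrm{OPT}>0.39\,\mathrm{OPT}\tag{5.1}$$
whenever $\mathrm{OPT}>0$.

There are at most $n^m$ iterations, and the exhaustive branch examines at most $n^{m/(\gamma\eta)}$ labelings. Since $m=O(r)$, we have proved the following.

**THEOREM 5.1.** *KDICUT is a deterministic $0.39$-approximation algorithm for MAX $k$-DICUT WITH GSP. Its running time is $n^{O(r)}$ times a polynomial in the input length, where $r\le k$ is the number of parts smaller than a certain absolute constant. In particular, it is polynomial for every fixed $k$.*

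## 6. Hardness of approximation.

For a regular graph on a vertex set $U$, let $P$ be the symmetric transition matrix of its random walk. Put $e(S)=\sum_{u,v\in S}P_{uv}$.

The SSEH [RS10] asserts that for every $\zeta>0$ there is $\delta\in(0,1)$ for which the following two cases are NP-hard to distinguish: some set $S$ of size $\delta|U|$ has $e(S)\ge(1-\zeta)|S|$; or every set $S$ of that size has $e(S)\le\zeta|S|$.

The SSEH implies the Unique Games Conjecture [RS10], which reads as follows [Kh02]. An instance is a distribution on constraints $(u,v,\pi)$, where $u$ and $v$ range over two disjoint sets of variables and $\pi$ is a permutation of $[R]$. An assignment $\Lambda$ satisfies the constraint if $\pi(\Lambda(v))=\Lambda(u)$. For every $\zeta>0$ there is $R$ for which it is NP-hard to distinguish instances of value at least $1-\zeta$ from those of value at most $\zeta$.

We build computational substitutes for the two kinds of arcs in Example 1 and then join them.

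### 6.1. A set that is hard to order.

The hardness of maximum acyclic subgraph does not suffice as a black box. We need a fixed number of labels, and a bound that accounts for the ties in the last part. The next proof adapts the coarsening argument of [GMR08] and the decoding argument of [KKMO07]. The use of sine sums to bound the advantage of an ordering comes from [CMM07].

**LEMMA 6.1.** *Assume the Unique Games Conjecture. Let $\varepsilon\in(0,1)$, let $q$ be a sufficiently large fixed integer, and let $k=q+2$. Given a set $Y$, a distribution $\mu$ on $Y$, and a distribution $\omega$ on arcs in $Y\times Y$, it is NP-hard to distinguish the following cases.*

*YES: Some labeling $Y\to[q]$ with parts of equal size has forward weight at least $1-\varepsilon$.*

*NO: Every labeling $\ell:Y\to[k]$ has forward weight at most $(1-\beta^2)/2+\varepsilon$, where $\beta=\mu(\ell^{-1}(k))$.*

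*Proof.* Functions on $\mathbb Z_q^R$ are taken with the uniform measure. A *$\rho$-copy* of a point keeps each coordinate independently with probability $\rho$ and otherwise resamples it. Let $T_\rho$ be the corresponding averaging operator. We use two known facts.

(a) For all $q$, $\rho\in(0,1)$, and $\xi>0$, there are $d$ and $\kappa>0$ with the following property. If all degree-$d$ influences of $h:\mathbb Z_q^R\to[0,1]$ are at most $\kappa$, then
$$\|T_\rho h\|_2^2\le(\mathbb Eh)^{1+b}+\xi,\qquad b=\frac{1-\rho^2}{1+\rho^2}.$$
This is [MOO10, Theorem 4.4], with the Gaussian noise stability bounded by hypercontractivity. The degree-$d$ influence of a coordinate is the Fourier weight on characters of degree at most $d$ that involve it. It is convex in $h$, and these influences sum to at most $d$.

(b) For all $J$ and all real $\theta$ [PS76, Part VI],
$$\Big|\sum_{j=1}^J\frac{\sin j\theta}{j}\Big|\le2,\qquad\sum_{j=1}^J\frac{\cos j\theta}{j}\ge-1 .$$

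Put $\varepsilon'=\varepsilon/4$ and $\rho=1-\varepsilon'$. Choose an integer $N$ with $N^{-b}\le\varepsilon'$. Choose $J$ such that $H=\sum_{j\le J}1/j$ is at least $5N^2/\varepsilon'$, and let $q\ge J/\varepsilon'$. Take $d,\kappa$ from (a) with $\xi=\varepsilon'/(2N)$. Start from a unique game with
$$\zeta<\min\{\varepsilon'/2,\ \varepsilon'2^{-k}\kappa^2/(4d)\}.$$

Let $Y$ consist of the pairs $(v,y)$ with $y\in\mathbb Z_q^R$. Under $\mu$, the variable $v$ has its marginal distribution in the game and $y$ is uniform. To sample an arc from $\omega$, draw

- a variable $u$ and, independently given $u$, two constraints $(u,v,\pi)$ and $(u,v',\pi')$;
- a uniform point $x\in\mathbb Z_q^R$ and two independent $\rho$-copies $y,y'$ of it;
- an integer $j\in[J]$ with probability $1/(jH)$.

The arc goes from $(v,y\circ\pi)$ to $(v',(y'+j\mathbf 1)\circ\pi')$.

Suppose that $\Lambda$ has value at least $1-\zeta$. Label $(v,y)$ by $1+y_{\Lambda(v)}$, with residues taken in $\{0,\dots,q-1\}$. The parts have equal size. An arc is forward unless a constraint fails, coordinate $\Lambda(u)$ is resampled, or the addition of $j$ wraps around. These events have total probability at most $2\zeta+2\varepsilon'+J/q\le\varepsilon$.

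Now suppose that the game has value at most $\zeta$, and fix $\ell$. For $I\subseteq[k]$ let
$$h_u^I(y)=\Pr\big[\ell(v,y\circ\pi)\in I\ \big|\ u\big].$$
Call $u$ *bad* if some $h_u^I$ has a degree-$d$ influence above $\kappa$.

We claim that bad variables have probability at most $\varepsilon'$. Otherwise a single set $I$ witnesses badness with probability at least $\varepsilon'2^{-k}$. Assign to each such $u$ an influential coordinate $a$. By convexity, with conditional probability at least $\kappa/2$ the coordinate $\pi^{-1}(a)$ has influence at least $\kappa/2$ on the indicator of $\ell(v,\cdot)\in I$. Each $v$ has at most $2d/\kappa$ such coordinates, and we assign it a random one. The expected value is at least $\varepsilon'2^{-k}\kappa^2/(4d)>\zeta$, a contradiction.

Fix $u$ that is not bad. Put $G^I=T_\rho h_u^I$ and $\beta_u=\mathbb Eh_u^{\{k\}}$. Define the operator $S$ by $(SG)(x)=\mathbb E_j\,G(x+j\mathbf 1)$. Given $u$, the tail has its label in $I$ and the head has its label in $I'$ with probability $\langle G^I,SG^{I'}\rangle$.

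The characters diagonalize $S$. By (b), its eigenvalues have imaginary parts at most $2/H$ in absolute value and real parts at least $-1/H$. It also fixes the constants. Consequently, for functions $G,G'$ with values in $[0,1]$,
$$|\langle G,SG'\rangle-\langle G',SG\rangle|\le\frac4H,\qquad(\mathbb EG)^2-\frac1H\le\langle G,SG\rangle\le\|G\|_2^2.\tag{6.1}$$

Split $[k-1]$ greedily into maximal intervals $I$, each of which is a single label or has mass $\mathbb Eh_u^I\le1/N$. Two consecutive intervals have total mass above $1/N$. So, together with $\{k\}$, there are at most $2N$ intervals. By (a) and (6.1), the arcs with both ends in one nonsingleton interval have probability at most $N^{-b}+2N\xi\le2\varepsilon'$.

Let $A_+$ and $A_-$ be the probabilities of going forward and backward between different intervals. By (6.1),
$$A_++A_-\le1-\beta_u^2+\frac1H,\qquad A_+-A_-\le\frac{8N^2}H .$$
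Hence $A_+\le(1-\beta_u^2)/2+\varepsilon'$, and the forward probability given $u$ is at most $(1-\beta_u^2)/2+3\varepsilon'$. Finally, $\mathbb E\beta_u=\beta$. Averaging over $u$ by concavity, and adding $\varepsilon'$ for the bad variables, gives the NO case. □

### 6.2. Candidates that are hard to select.

The next lemma combines the SSEH with the leftover hash argument [ILL89]. The passage from one set size to a range of sizes is also used in [RST12].

**LEMMA 6.2.** *Assume the SSEH and fix a rational $\varepsilon\in(0,1)$. Given sets $U$ and $B$, a positive integer $m<|U|$, and distributions $D_u$ on $B$ for $u\in U$, it is NP-hard to distinguish the following cases.*

*YES: There are $S\subseteq U$ and $T\subseteq B$ with $|S|=m$ and $|T|=\lfloor\varepsilon|B|\rfloor$ such that $\frac1m\sum_{u\in S}D_u(T)\ge1-\varepsilon$.*

*NO: For every $S\subseteq U$ with $|S|=m$ and every $\theta:B\to[0,1]$,*
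$$\frac1m\sum_{u\in S}\mathbb E_{D_u}\theta\le\frac1{|B|}\sum_{b\in B}\theta(b)+\varepsilon .$$

*Proof.* Put $K=\lceil8\varepsilon^{-3}\rceil$ and apply the SSEH with $\zeta=\varepsilon/(4(K+1)^2)$. Let $m=\delta|U|$; we may assume $m\ge2$. Let $M$ be the power of two with $m/\varepsilon\le M<2m/\varepsilon$.

Take a family $\mathcal H$ of polynomially many maps $U\to[M]$ under which any two distinct points collide with probability $1/M$. For example, multiply by a random element of a sufficiently large binary field and keep $\log_2M$ bits. Set $B=\mathcal H\times[M]$. To sample from $D_u$, take one step of the random walk from $u$ to a vertex $v$, choose $h\in\mathcal H$ uniformly, and output $(h,h(v))$.

If $|S|=m$ and $e(S)\ge(1-\zeta)m$, let $T$ contain all pairs $(h,h(v))$ with $v\in S$. There are at most $m|\mathcal H|\le\varepsilon|B|$ of them, so $T$ can be padded to the required size. This gives the YES case.

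Suppose instead that every $m$-set spans at most $\zeta m$. Fix $S$ of size $m$, and let $a$ be the distribution of $v$ when $u$ is uniform in $S$. The set $Z=\{v:a(v)>1/(Km)\}$ has fewer than $Km$ elements. A random $m$-subset of $S\cup Z$ contains any given one or two of its points with probability at least $1/(2(K+1)^2)$. Therefore
$$a(Z)\le\frac{e(S\cup Z)}m\le2(K+1)^2\zeta=\frac\varepsilon2 .$$

Let $a'$ be the restriction of $a$ to $U\setminus Z$, and let $s\le1$ be its total mass. The collision property gives
$$\mathbb E_h\sum_{o\in[M]}\Big(a'(h^{-1}(o))-\frac sM\Big)^2\le\sum_v a'(v)^2\le\frac1{Km}.$$
By the Cauchy–Schwarz inequality, the image of $a'$ on $B$ is within $\ell_1$-distance $\sqrt{M/(Km)}\le\varepsilon/2$ of $s$ times the uniform distribution. Adding the mass $a(Z)$ gives the NO case. □

### 6.3. The reduction.

**THEOREM 6.3.** *Assume the SSEH. For every $\varepsilon_0>0$ there is $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate MAX $k$-DICUT WITH GSP within $\sqrt2-1+\varepsilon_0$.*

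*Proof.* Fix rationals $\lambda\in(0,1)$ and $\varepsilon\in(0,1/2)$, and let $q=k-2$ be large enough for Lemma 6.1. Apply the reductions of Lemmas 6.1 and 6.2 to the same instance of SAT, so that both outputs are YES or both are NO.

Put $\Delta=\lceil1/\varepsilon\rceil\,|B|\,|Y|$. The vertex set is $(B\times Y)\cup(U\times[\Delta])$, and we call the vertices of $U\times[\Delta]$ *candidates*. There are two kinds of arcs:

- from $(b,y)$ to $(b,y')$, of weight $\omega(y,y')/|B|$;
- from each candidate $(u,a)$ to each $(b,y)$, of weight $\lambda D_u(b)\mu(y)/(m\Delta)$.

Loops are never forward and are deleted. The sizes are
$$p_1=\dots=p_q=\frac{(|B|-\lfloor\varepsilon|B|\rfloor)\,|Y|}{q},\qquad p_{q+1}=m\Delta,$$
and $p_k$ is the remainder.

In the YES case, label each copy $\{b\}\times Y$ with $b\notin T$ as in Lemma 6.1. Give label $q+1$ to $S\times[\Delta]$ and label $k$ to everything else. This labeling is feasible, and its forward weight is at least
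$$(1-\varepsilon)^2+\lambda(1-\varepsilon)\ge(1+\lambda)(1-2\varepsilon).$$

In the NO case, take any feasible labeling. Let $\theta(b)$ be the $\mu$-measure of the vertices of $\{b\}\times Y$ with label $k$, and let $\beta$ be the average of $\theta$ over $B$. By Lemma 6.1 and concavity, the arcs of the first kind contribute at most $(1-\beta^2)/2+\varepsilon$.

Each candidate has outgoing weight $\lambda/(m\Delta)$. At most $|B||Y|\le\varepsilon m\Delta$ candidates have labels in $[q]$, so these contribute at most $\lambda\varepsilon$. A candidate $(u,a)$ with label $q+1$ contributes $\lambda\,\mathbb E_{D_u}\theta/(m\Delta)$, and there are at most $m\Delta$ such candidates. Their total is largest when they are all the copies of the best $m$ elements of $U$. By Lemma 6.2 it is at most $\lambda(\beta+\varepsilon)$. Candidates with label $k$ contribute nothing. The forward weight is thus at most
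$$\frac{1-\beta^2}2+\lambda\beta+3\varepsilon\le\frac{1+\lambda^2}2+3\varepsilon .$$

As $\varepsilon\to0$ and $\lambda\to\sqrt2-1$, the ratio of the NO bound to the YES bound tends to $\sqrt2-1$. □

## 7. A variant that retains the ratio 0.5.

Put $X_t=\{i:\ell(i)\le t\}$, and let $\delta(X)$ be the set of arcs leaving $X$. A $k$-dicut is the union of the nested dicuts $\delta(X_1),\dots,\delta(X_{k-1})$. We may instead add up their weights, as in the directed linear arrangement objective of [DN18]. We even allow a different nonnegative weight function $w^t$ for each $t$.

**THEOREM 7.1.** *For fixed $k$ and $\varepsilon>0$, the maximum of $\sum_{t<k}w^t(\delta(X_t))$ over feasible labelings can be approximated within $0.5-\varepsilon$ in deterministic polynomial time.*

*Proof.* The gains are $c_{ij}(s,s')=\sum_{s\le t<s'}w^t_{ij}$. We use the relaxation
$$L(x)=\sum_{t<k}\sum_{ij\in A}w^t_{ij}\min\{x_i(t),1-x_j(t)\}$$
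and the profile $\varphi(u)=(1-\eta)\min\{u,1/2\}$. Then $\psi(u)=\eta+(1-\eta)\max\{u,1/2\}$, and we may take $\gamma=\eta$. The analysis in section 5 uses only the properties of a profile and (4.4). It therefore suffices to prove (4.4) with $C=(1-\eta)^2/2$ and to choose $\eta$ small.

Fix a distribution $\pi'$ and an index $t$. Put $\alpha=\pi'_1+\dots+\pi'_t$ and
$$h(u)=(1-\alpha)\min\{u,1/2\}+\alpha\max\{u,1/2\}.$$
Vertex $i$ enters $X_t$ with probability $(1-\eta)h(x_i(t))+\alpha\eta$. So the arc $ij$ lies in $\delta(X_t)$ with probability at least $(1-\eta)^2h(x_i(t))\big(1-h(x_j(t))\big)$.

Let $z=\min\{x_i(t),1-x_j(t)\}$ and $d=z-1/2$. Since $h$ is nondecreasing, for either sign of $d$ we have
$$h(x_i(t))\big(1-h(x_j(t))\big)\ge h(z)\big(1-h(1-z)\big)=\Big(\frac12+\alpha d\Big)\Big(\frac12+(1-\alpha)d\Big)\ge\frac z2 .\qquad\square$$

For $k=2$ one can apply $h$ directly, choose $\alpha$ so that $\sum_i h(x_i(1))=p_1$, and finish by pipage rounding. This recovers the ratio $0.5$ of [AHS01] from any optimal fractional solution, basic or not. The case $\alpha=1/2$ of $h$ is the rounding of Trevisan [Tr98].

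For MAX $k$-DICUT WITH GSP itself, our results place the best ratio for large fixed $k$ between $0.39$ and $\sqrt2-1+o(1)$, assuming the SSEH and $\mathrm P\ne\mathrm{NP}$. We have not closed this interval. We also do not know whether $0.39$ is attainable in polynomial time with unboundedly many small parts, or whether a stronger relaxation restores $0.5$ for $k=3$.
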